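\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym,bm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{example}{\bf Example}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Near}{\mathsf{Near}}
\newcommand{\Easy}{\mathsf{Easy}}
\newcommand{\Collect}{\mathsf{Collect}}
\newcommand{\Search}{\mathsf{Search}}
\begin{document}
\begin{center}
{\LARGE\bf A Randomized Subexponential Search by Sign Tests\\[2mm]
for the Capacity-Achieving Output Distribution}\\[6mm]
{Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Nakagawa, Watabe and Sabu proposed to find the capacity-achieving output distribution of a discrete memoryless channel by projections onto affine subspaces, guided by the signs of barycentric coordinates. They solved the case of at most four input symbols and asked for an algorithm for any number $m$ of rows in general position. To our knowledge, the previous algorithms that read only these signs have running time bounds exponential in $m$, even for the smallest enclosing circle in the Euclidean space. We give a randomized algorithm that reads only signs, is always correct, and makes an expected number $\exp(O(m^{2/3}\log^{1/3}m))$ of projections, whatever the size of the output alphabet. An exact projection is counted as one step. The same algorithm solves the smallest enclosing circle for points in general position and the symmetric positive definite linear complementarity problem. If affine independence can also be checked, it extends to arbitrary placements, with the affine rank in place of $m$ in the exponent. We also prove that channels with $m$ inputs have doubly exponentially many sign tables, while Euclidean placements have only $2^{O(m^3)}$.
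\end{abstract}

\section{Introduction}
The capacity of a channel is the radius of the smallest Kullback-Leibler ball containing the rows of the channel matrix. Once we know which input symbols have positive probability, the center is obtained from a system of equations. The difficulty is to find those symbols without trying exponentially many subsets.

Nakagawa, Watabe and Sabu \cite{nws} studied this question through the smallest enclosing circle in the Euclidean space. They start from the point equidistant from all the given points and project it onto subspaces spanned by fewer points. In the cases that they prove, each decision depends only on the signs of barycentric coordinates, and each argument uses only properties shared by the Euclidean geometry and the information geometry \cite{ama}. These cases are $m\leq4$, and the situation in which exactly one coordinate is negative at every step before the last. Their first open problem is to treat arbitrary $m$.

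In this paper we keep both restrictions and show that a subexponential number of projections is enough. We call it a {\it test} to make one projection and to read whether one barycentric coordinate of the result is positive. For $m$ points in general position, our algorithm finds the optimal subset with an expected number
\begin{align}
\label{eqn:main}
\exp\big(O(m^{2/3}\log^{1/3}m)\big)
\end{align}
of tests. Its remaining work obeys the same bound, and it uses polynomial memory. As in \cite{nws}, an exact projection counts as one step; we make no claim about its bit complexity.

We first construct the algorithm in the Euclidean space (Section \ref{sec:circle}) and then carry it over to channels (Section \ref{sec:channel}). Section \ref{sec:arbitrary} treats points that are not in general position. Section \ref{sec:comparison} compares the sign tables of the two geometries.

\subsection{Related works}
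Muroga \cite{mur} solves the Lagrange equations on a subset of the inputs, and exhausting the subsets takes up to $2^m$ steps. The iteration of Arimoto \cite{ari} and Blahut \cite{bla} approximates the capacity and in general does not terminate.

In the Euclidean space, a test is the primitive of Welzl's algorithm \cite{wel}: it decides whether a point lies outside the smallest sphere through given points. The answers orient the edges of the $m$-cube, and form a {\it unique sink orientation} \cite{sw,gw2}. Szab\'o and Welzl \cite{sw} find the sink of any such orientation with $O(1.61^m)$ vertex evaluations, and randomization lowers the base to about $1.44$. Subexponential algorithms are known for {\it acyclic} orientations \cite{gar2}, with the bound $\exp\sqrt{(2+o(1))m}$ of Hansen and Zwick \cite{hz2}, and a superpolynomial lower bound for that class was recently proved in \cite{low}. However, strictly convex quadratic problems can give orientations with directed cycles, so those algorithms are not guaranteed to be fast here. Gao, G\"artner and Lamperski \cite{ggl} found a local acyclicity property of the orientations of such problems. We know of no earlier algorithm that finds their sink from the signs alone in subexponential time.

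The restriction to signs matters. Kalai \cite{kal} and Matou\v{s}ek, Sharir and Welzl \cite{msw} gave subexponential algorithms for linear programming, and G\"artner \cite{gar} obtained $\exp(O(\sqrt m))$ for the smallest enclosing circle. He improves a candidate by a line search, which uses the numerical {\it values} of the barycentric coordinates. We do not improve his bound in that stronger model. Without the values, the evident way to make one improvement is to solve a problem that may be almost as large as the original one.

We borrow the recursion on boundary points from \cite{wel}, the random deletion and its rank analysis from \cite{kal,msw}, and the idea of collecting many candidates before the random choice from \cite{kal,gar} (see also \cite{hz1}). The new ingredient is a dichotomy. If the solution of a subproblem omits few points, we can afford to guess many points that it uses. If it omits many points, improving it is a much smaller problem. We arrange the search so that it makes improvements only in the second situation.

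\subsection{Channel matrix and channel capacity}
Let $\Phi$ be an $m\times n$ channel matrix with rows $P^1,\cdots,P^m$. Zero entries are allowed, and logarithms are natural. With $D(P\|Q)=\sum_jP_j\log(P_j/Q_j)$, the capacity is
\begin{align}
\label{eqn:C}
C=\min_Q\max_{1\leq i\leq m}D(P^i\|Q).
\end{align}
The minimizer $Q^\ast$ is unique. By the Kuhn-Tucker condition, it is a convex combination of rows $P^i$ with $D(P^i\|Q^\ast)=C$ \cite{gal}.

\subsection{Smallest enclosing circle}
For $P^1,\cdots,P^m\in\mathbb R^n$, replace the divergence in (\ref{eqn:C}) by $\|P^i-Q\|^2$. The minimizer $Q^\ast$ is the center of the smallest enclosing circle, and the minimum is its squared radius. Again $Q^\ast$ is unique and is a convex combination of the farthest points. In both problems, {\it general position} means that the points are affinely independent.

\section{Problem of smallest enclosing circle}
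\label{sec:circle}
In this section $P^1,\cdots,P^m\in\mathbb R^n$ are in general position and $D(P,Q)=\|P-Q\|^2$. We never use the symmetry of $D$. Put $E=\{1,\cdots,m\}$, and write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$.

\subsection{Equidistant point and barycentric coordinate}
For a non-empty $S\subset E$, let $L(S)$ be the affine subspace spanned by $P^i,\,i\in S$, and let $Q^S\in L(S)$ be the point equidistant from them. Denote by $\bm\lambda^S$ its barycentric coordinate, extended by zeros outside $S$, and by $r(S)$ the common value of $D(P^i,Q^S),\,i\in S$. Put
\begin{align*}
e^S_i=D(P^i,Q^S)-r(S),\quad i\in E.
\end{align*}
We say that $i\notin S$ {\it violates} $S$ if $e^S_i>0$. By convention, $r(\emptyset)=-\infty$ and every $i$ violates $\emptyset$.

\subsection{Pythagorean identity and signs}
If $Q=\sum_i\lambda_iP^i$ with $\sum_i\lambda_i=1$, then expanding the squares gives, for every $R$,
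\begin{align}
\label{eqn:pyth}
\sum_i\lambda_iD(P^i,R)=\sum_i\lambda_iD(P^i,Q)+D(Q,R).
\end{align}
Take $Q\in L(S)$ and subtract the case $R=Q^S$ from the case $R=Q^E$. We get $D(Q,Q^E)=D(Q,Q^S)+r(E)-r(S)$. Hence $Q^S$ is the projection of $Q^E$ onto $L(S)$, as in \cite{nws}.

\begin{lemma}
\label{lem:identity}
For non-empty $S,T\subset E$,
\begin{align}
\label{eqn:identity}
\sum_{i\in S\setminus T}\lambda^S_ie^T_i=r(S)-r(T)+D(Q^S,Q^T).
\end{align}
\end{lemma}
\pf Put $\bm\lambda=\bm\lambda^S$ and $R=Q^T$ in (\ref{eqn:pyth}), subtract $r(T)$, and note that $e^T_i=0$ for $i\in T$.\epf

\begin{lemma}
\label{lem:sign}
An index $i\notin S$ violates $S$ if and only if $\lambda^{S+i}_i>0$.
\end{lemma}
\pf This is clear for $S=\emptyset$. Otherwise, adding (\ref{eqn:identity}) for the pairs $(S+i,S)$ and $(S,S+i)$ gives
\begin{align*}
\lambda^{S+i}_ie^S_i=D(Q^{S+i},Q^S)+D(Q^S,Q^{S+i}).
\end{align*}
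If $Q^{S+i}\neq Q^S$, the two factors have the same non-zero sign. If $Q^{S+i}=Q^S$, both are zero.\epf

Thus one test decides whether $i$ violates $S$. The algorithm has no other access to the points. In particular, the values $r(S)$ occur only in the analysis.

\subsection{Subproblems with prescribed boundary points}
Let $A\subset G\subset E$. A set $B\supset A$ is {\it $A$-feasible} if $\lambda^B_i>0$ for all $i\in B\setminus A$. For example, $A$ itself is $A$-feasible. A set $S\subset G$ {\it solves} $(A,G)$ if it is $A$-feasible and no $i\in G\setminus S$ violates it. Geometrically, the points of $A$ are forced onto the boundary and the points outside $G$ are ignored. The {\it size} of $(A,G)$ is $|G\setminus A|$. That many tests decide whether a given $S$ solves $(A,G)$.

\begin{example}
{\rm Let $P^1=(0,1)$, $P^2=(-2,0)$, $P^3=(2,0)$. Then $Q^E=(0,-3/2)$ and $\bm\lambda^E=(-3/2,5/4,5/4)$. The set $\{2,3\}$ solves $(\emptyset,E)$, and the set $E$ solves $(\{1\},E)$.}
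\end{example}

The next two lemmas are known in the Euclidean space \cite{wel,gw2}. We prove them from (\ref{eqn:identity}), so that the proofs apply to channels too.

\begin{lemma}
\label{lem:best}
If $S$ solves $(A,G)$, and $B\subset G$ is $A$-feasible with $B\neq S$, then $r(B)<r(S)$.
\end{lemma}
\pf We have $S\neq\emptyset$, since otherwise $G=B=\emptyset$. The case $B=\emptyset$ is then clear. Otherwise $\lambda^B_i>0$ and $e^S_i\leq0$ for $i\in B\setminus S$, so (\ref{eqn:identity}) gives $r(B)+D(Q^B,Q^S)\leq r(S)$. If $Q^B=Q^S$, then $\bm\lambda^B=\bm\lambda^S$, and both $B$ and $S$ equal $A\cup\{i\,|\,\lambda^S_i>0\}$. Hence $D(Q^B,Q^S)>0$.\epf

\begin{lemma}
\label{lem:exist}
Every $(A,G)$ is solved by exactly one set, which we denote by $S(A,G)$.
\end{lemma}
\pf Uniqueness follows from Lemma \ref{lem:best}. We prove existence by induction on the size. If $G=A$, take $A$. Otherwise choose $z\in G\setminus A$ and put $S_0=S(A,G-z)$, $S_1=S(A+z,G)$. If $z$ does not violate $S_0$, then $S_0$ solves $(A,G)$. If $\lambda^{S_1}_z>0$, then $S_1$ does.

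Suppose that neither holds. Then $S_0\neq\emptyset$, since otherwise $G=S_1=\{z\}$. Every term on the left of (\ref{eqn:identity}) is non-positive, both for the pair $(S_0,S_1)$ and for the pair $(S_1,S_0)$. The two resulting inequalities force $Q^{S_0}=Q^{S_1}$ and $r(S_0)=r(S_1)$. So $e^{S_0}_z=e^{S_1}_z=0$, a contradiction.\epf

\begin{lemma}
\label{lem:rules}
{\rm(a)} If $A\subset A'\subset S(A,G)$, then $S(A',G)=S(A,G)$.\\
{\rm(b)} Let $z\in G\setminus A$. If $z$ violates $S(A,G-z)$, then $z\in S(A,G)$. If it does not, then $S(A,G)=S(A,G-z)$.\\
{\rm(c)} If $B$ is $A$-feasible and $z$ violates $B$, then $r(S(A,B+z))>r(B)$.\\
{\rm(d)} For $S=S(\emptyset,E)$, we have $Q^\ast=Q^S$, and the optimal value is $r(S)$.
\end{lemma}
\pf (a) $S(A,G)$ solves $(A',G)$. (b) If $z\notin S(A,G)$, then $S(A,G)$ solves $(A,G-z)$ and is not violated by $z$. The second statement follows from the definition. (c) $B$ does not solve $(A,B+z)$, so Lemma \ref{lem:best} applies. (d) We have $\max_iD(P^i,Q^S)=r(S)$. Since $\bm\lambda^S\geq0$, (\ref{eqn:pyth}) gives $\max_iD(P^i,R)\geq r(S)+D(Q^S,R)$ for every $R$.\epf

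The rest of this section uses only Lemmas \ref{lem:sign}--\ref{lem:rules}.

\subsection{Search for $Q^\ast$ by projection algorithm}
We define a procedure $\Solve(A,G_0)$ that returns $S(A,G_0)$, by induction on the size $d=|G_0\setminus A|$. Put
\begin{align*}
\varphi(d)=d^{2/3}\log^{1/3}d,\qquad k=\lceil\varphi(d)\rceil,
\end{align*}
and fix an absolute constant $d_0$ such that
\begin{align}
\label{eqn:k}
\log_2d\leq k\leq d/12\quad\text{for all }d>d_0.
\end{align}
If $d\leq d_0$, the procedure tries all the $2^d$ sets between $A$ and $G_0$.

From now on $d>d_0$, and $A,G_0,d,k$ are fixed. Every set $G$ below satisfies $A\subset G\subset G_0$. A {\it small call} is a call of $\Solve$ on a subproblem of size at most $d-k$. We will solve $(A,G_0)$ by small calls and tests, distinguishing two situations.

\subsection{Situation 1 $[$The solution omits at most $3k$ points of $G_0$.$]$}
In this situation we guess $k$ points of the solution and force them onto the boundary.

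\begin{lemma}
\label{lem:family}
There is an explicit family $\mathcal F$ of subsets of $G_0\setminus A$, each with at least $k$ elements, such that
\begin{align}
\label{eqn:family}
|\mathcal F|\leq d\cdot4^{24k^2/d+1},
\end{align}
and every set $N$ with $|N|\leq3k$ is disjoint from some member of $\mathcal F$.
\end{lemma}
\pf Put $b=\lfloor d/(4k)\rfloor$ and $t=\lceil3k/b\rceil$. By (\ref{eqn:k}), $b\geq3$ and $b\geq d/(8k)$, so $t\leq k$ and $t\leq24k^2/d+1$. Choose $b$ disjoint groups in $G_0\setminus A$, each consisting of $2t$ disjoint cells of $\lceil k/t\rceil$ elements. This is possible because $2t\lceil k/t\rceil\leq4k$. Let $\mathcal F$ consist of the unions of $t$ cells of one group, so that $|\mathcal F|\leq b4^t$. Some group contains at most $3k/b\leq t$ elements of $N$, and then $t$ of its cells avoid $N$.\epf

\noindent\underline{Procedure $\Near(G)$}\ \ For each $F\in\mathcal F$, compute $S(A\cup(F\cap G),G)$ by a small call, and test whether it solves $(A,G)$. If one of these sets does, return it. Otherwise report failure.

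\begin{lemma}
\label{lem:near}
If $\Near(G)$ fails, then $|G_0\setminus S(A,G)|>3k$.
\end{lemma}
\pf Otherwise some $F\in\mathcal F$ is contained in $S(A,G)$, and this $F$ succeeds by Lemma \ref{lem:rules}(a).\epf

The next procedure either solves $(A,G)$, or finds a small set $X$ that contains every point whose deletion leads to situation 1.

\medskip
\noindent\underline{Procedure $\Easy(G)$}
\begin{enumerate}
\item If $|G_0\setminus G|\geq k$, return $S(A,G)$, computed by a small call.
\item Run $\Near(G-z)$ for every $z\in G\setminus A$. Let $X$ be the set of $z$ for which it succeeds.
\item If some $z\in X$ does not violate $S(A,G-z)$, return $S(A,G-z)$.
\item If $|X|\geq k$, return $S(A\cup X,G)$, computed by a small call.
\item Otherwise report that $G$ is unsolved, together with $X$.
\end{enumerate}

\begin{lemma}
\label{lem:easy}
A set returned in step 1, 3 or 4 equals $S(A,G)$. If $G$ is reported unsolved, then $|G_0\setminus G|<k$, $|X|<k$, and
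\begin{align}
\label{eqn:far}
|G_0\setminus S(A,G-z)|>3k\quad\text{for all }z\in G\setminus(A\cup X).
\end{align}
\end{lemma}
\pf Step 3 is correct by Lemma \ref{lem:rules}(b). If step 4 is reached, then $X\subset S(A,G)$ by the same lemma, so Lemma \ref{lem:rules}(a) applies. Inequality (\ref{eqn:far}) is Lemma \ref{lem:near}.\epf

\subsection{Situation 2 $[$The solution omits more than $3k$ points of $G_0$.$]$}
In this situation an improvement costs one small call, so we can search by random deletions. A random deletion makes more progress when it is chosen from a larger set. We build such sets by repeated doubling.

A {\it witness} is an $A$-feasible set $B\subset G_0$ with $|G_0\setminus B|\geq3k$. Given a witness $B\subset G$, a {\it pool} for $(G,B)$ is a set $Z\subset G\setminus A$ together with, for each $z\in Z$, a witness $B_z$ satisfying
\begin{align}
\label{eqn:pool}
B_z\subset G-z,\qquad r(B_z)\geq r(B).
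\end{align}
Put $p_\ell=2^{\ell+1}k$. The procedure $\Collect_\ell(G,B)$ is called only with $|G_0\setminus G|<k$ and a witness $B\subset G$. It returns either $S(A,G)$ or a pool with at least $p_\ell$ elements.

\medskip
\noindent\underline{Procedure $\Collect_0(G,B)$}\ \ Return $Z=G\setminus B$, with $B_z=B$ for all $z$.

\medskip
\noindent\underline{Procedure $\Collect_{\ell+1}(G,B)$}\ \ Create an empty set $U$ belonging to this execution, and run $\Search_\ell(G,B)$. As soon as $|U|\geq p_{\ell+1}$, abandon the search and return $U$ with its witnesses. If the search ends first, return its result.

\medskip
\noindent\underline{Procedure $\Search_\ell(G,B)$}
\begin{enumerate}
\item Run $\Easy(G)$. If it gives $S(A,G)$, return this set. Otherwise it gives $X$.
\item Run $\Collect_\ell(G,B)$. If it gives $S(A,G)$, return this set. Otherwise it gives a pool $Z$. Add the elements of $Z$, with their witnesses, to the set $U$ of the enclosing $\Collect_{\ell+1}$.
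\item Choose $z\in Z\setminus X$ uniformly at random, and put $S=\Search_\ell(G-z,B_z)$.
\item If $z$ does not violate $S$, return $S$.
\item Compute $B'=S(A,S+z)$ by a small call, and return $\Search_\ell(G,B')$.
\end{enumerate}

\noindent\underline{Procedure $\Solve(A,G_0)$ for $d>d_0$}\ \ Return $\Collect_L(G_0,A)$, where $L$ is the least integer with $p_L>d$. Note that $1\leq L\leq\log_2d$.

\begin{lemma}
\label{lem:correct}
The procedures terminate. Unless it is abandoned, $\Search_\ell(G,B)$ returns $S(A,G)$. $\Collect_\ell(G,B)$ returns $S(A,G)$ or a pool for $(G,B)$ with at least $p_\ell$ elements. $\Solve(A,G_0)$ returns $S(A,G_0)$.
\end{lemma}
\pf $\Collect_0$ is correct because $|G\setminus B|>3k-k=p_0$. Assume that $\Collect_\ell$ is correct. We treat $\Search_\ell(G,B)$ by induction on $|G|$ and, for fixed $G$, by downward induction on the finitely many values of $r(B)$.

In step 3 we have
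\begin{align}
\label{eqn:half}
|Z\setminus X|\geq p_\ell-k\geq p_\ell/2>0,
\end{align}
and $S=S(A,G-z)$ by induction. Step 4 is correct by Lemma \ref{lem:rules}(b). In step 5, (\ref{eqn:far}) gives $|G_0\setminus(S+z)|\geq3k$. So the call is indeed small, and $B'$ is a witness. By Lemmas \ref{lem:rules}(c) and \ref{lem:best},
\begin{align}
\label{eqn:increase}
r(B')>r(S(A,G-z))\geq r(B_z)\geq r(B),
\end{align}
so the induction applies to the last call.

Along the recursion, $G$ never grows and $r(B)$ never decreases. Therefore $U$ is a pool for the arguments of $\Collect_{\ell+1}$, and this procedure is correct. Finally, $A$ is a witness, and no pool has more than $d$ elements. Hence $\Collect_L(G_0,A)$ returns the solution.\epf

\subsection{Number of tests}
A {\it round} is one call of $\Search_\ell$, for any $\ell$. Rounds inside small calls are not counted. Put $s(G)=k-|G_0\setminus G|$. Every round has $s(G)\geq0$, because a round with $s(G)=0$ ends in step 1.

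\begin{lemma}
\label{lem:rounds}
Let $0<\alpha\leq1$ and $M=(8/\alpha)e^{16/\alpha}$. The expected number of rounds in $\Collect_\ell(G,B)$ is at most $M^\ell e^{\alpha s(G)}-1$.
\end{lemma}
\pf For $\ell=0$ there are no rounds. Assume the bound for $\ell$, put $p=p_\ell$, and consider one execution of $\Collect_{\ell+1}$.

\medskip
\noindent(I) To each call $\Search_\ell(G,B)$ of this execution we attach a set $K\subset U$, unknown to the algorithm, such that
\begin{align}
\label{eqn:K}
\text{every $A$-feasible $\widetilde B\subset G$ with $r(\widetilde B)\geq r(B)$ contains $K$.}
\end{align}
The first call gets $K=\emptyset$. The call in step 3 inherits $K$, and (\ref{eqn:K}) is preserved by (\ref{eqn:pool}). For $y\in Z\setminus X$, put $\rho_y=r(S(A,G-y))$. The call in step 5 gets $K\cup K_z$, where
\begin{align*}
K_z=\{y\in Z\setminus X\,|\,\rho_y\leq\rho_z\}\subset U.
\end{align*}
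To verify (\ref{eqn:K}) for this call, let $\widetilde B\subset G$ be $A$-feasible with $r(\widetilde B)\geq r(B')$. By (\ref{eqn:increase}), $\widetilde B$ contains $K$ and $r(\widetilde B)>\rho_z$. If $\widetilde B$ omitted some $y\in K_z$, Lemma \ref{lem:best} would give $r(\widetilde B)\leq\rho_y\leq\rho_z$, which is impossible.

By (\ref{eqn:pool}) and (\ref{eqn:K}), $Z$ is disjoint from $K$, so $|K\cup K_z|=|K|+|K_z|$. Moreover, a call is started only while $|U|<2p$. Hence $h=2p-|K|$ is positive for every call that is started.

\medskip
\noindent(II) Put $\gamma=8/(\alpha p)$ and
\begin{align*}
f(s,h)=\frac4\alpha M^\ell e^{\alpha s+\gamma h}.
\end{align*}
Consider a call with $s(G)=s$ and $2p-|K|=h$. We claim that, given any history up to its start, the expected number of rounds until it ends or is abandoned is at most $f(s,h)$. This count includes the call itself and the rounds of lower levels.

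We use induction on $s+h$. If $s=0$, there is one round. If $s\geq1$, there are three contributions.
\begin{itemize}
\item The call itself and step 2 contribute at most $M^\ell e^{\alpha s}\leq(\alpha/4)f(s,h)$.
\item Step 3 contributes at most $f(s-1,h)=e^{-\alpha}f(s,h)\leq(1-\alpha/2)f(s,h)$.
\item Given $z$, step 5 contributes at most $f(s,h)e^{-\gamma|K_z|}$, whether or not its call is started. List $Z\setminus X$ in non-decreasing order of $\rho$. If $z$ is the $j$th element, then $|K_z|\geq j$. By (\ref{eqn:half}), the average over $z$ is at most
\begin{align*}
\frac2p\sum_{j\geq1}e^{-\gamma j}f(s,h)\leq\frac2{p\gamma}f(s,h)=\frac\alpha4f(s,h).
\end{align*}
\end{itemize}
The sum is at most $f(s,h)$, as claimed.

\medskip
\noindent(III) For the first call, $f(s,2p)=M^{\ell+1}e^{\alpha s}/2\leq M^{\ell+1}e^{\alpha s}-1$.\epf

\begin{theorem}
\label{thm:circle}
Let $P^1,\cdots,P^m\in\mathbb R^n$, $m\geq2$, be in general position. $\Solve(\emptyset,E)$ accesses the points only by tests, and always returns a set $S$ such that the smallest enclosing circle has center $Q^S$ and squared radius $r(S)$. The expected number of tests is $\exp(O(m^{2/3}\log^{1/3}m))$, with an absolute implied constant. The expected remaining work obeys the same bound, and the memory is polynomial in $m$.
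\end{theorem}
\pf Correctness follows from Lemmas \ref{lem:correct} and \ref{lem:rules}(d).

Consider a subproblem of size $d>d_0$. In Lemma \ref{lem:rounds} take $\alpha=\sqrt{L/k}$, which is at most $1$ by (\ref{eqn:k}). Since $M\leq e^{24/\alpha}$, the expected number of rounds is at most
\begin{align}
\label{eqn:rounds}
e^{24L/\alpha+\alpha k}\leq\exp\big(25\sqrt{k\log_2d}\,\big).
\end{align}
Apart from the rounds nested in it, a round makes at most $d|\mathcal F|+1$ small calls and $d^2|\mathcal F|+d+1$ further tests. The result of a small call does not depend on its internal random choices, so we may multiply the expected number of small calls by a bound on the expected cost of one.

Let $T(d)$ be the supremum of the expected number of tests over subproblems of size at most $d$. Each of $\sqrt{k\log d}$, $k^2/d$ and $\log d$ is $O(\varphi(d)^2/d)$. By (\ref{eqn:family}) and (\ref{eqn:rounds}), there is an absolute constant $c$ with
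\begin{align*}
T(d)+1\leq\max\Big\{T(d-1)+1,\ e^{c\varphi(d)^2/d}\big(T(d-k)+1\big)\Big\},\quad d>d_0.
\end{align*}
The function $\varphi$ is increasing, and
\begin{align*}
\varphi(d-k)\leq\Big(1-\frac kd\Big)^{2/3}\varphi(d)\leq\varphi(d)-\frac{2\varphi(d)^2}{3d}.
\end{align*}
Induction therefore gives $T(d)+1\leq(T(d_0)+1)e^{3c\varphi(d)/2}$ for all $d\geq1$.

The remaining work is polynomial for each round, small call and test, so it satisfies the same recurrence. The family $\mathcal F$ can be enumerated without being stored. Step 5 of $\Search_\ell$ can be implemented as a loop, and then the recursion has polynomial depth.\epf

\section{Problem of channel capacity}
\label{sec:channel}
Now let $P^1,\cdots,P^m$ be the rows of a channel matrix, in general position, and let $D(P,Q)=D(P\|Q)$. The algorithm needs no change. We have only to recover Lemmas \ref{lem:sign}--\ref{lem:rules}.

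\subsection{Equidistant point and Pythagorean identity}
For a non-empty $S\subset E$, let $Y_S$ be the set of outputs $j$ with $P^i_j>0$ for some $i\in S$. Let $L(S)$ consist of the affine combinations of $P^i,\,i\in S$, that are positive on $Y_S$. If $Q=\sum_{i\in S}\lambda_iP^i\in L(S)$ and $R$ is a distribution that is positive on $Y_S$, then
\begin{align*}
\sum_{i\in S}\lambda_i\big(D(P^i\|R)-D(P^i\|Q)\big)=\sum_{j\in Y_S}Q_j\log\frac{Q_j}{R_j}=D(Q\|R).
\end{align*}
So (\ref{eqn:pyth}) holds whenever all $D(P^i\|R),\,i\in S$, are finite. For positive rows, the following lemma is in \cite{nws}.

\begin{lemma}
\label{lem:equi}
There is exactly one $Q^S\in L(S)$ for which $D(P^i\|Q^S)$ is the same for all $i\in S$.
\end{lemma}
\pf Let $H$ be the entropy. Maximize $H(\sum_i\lambda_iP^i)-\sum_i\lambda_iH(P^i)$ over real $(\lambda_i)_{i\in S}$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_iP^i\geq0$. This domain is compact by general position. At a maximizer, $Q=\sum_i\lambda_iP^i$ is positive on $Y_S$, since otherwise the derivative toward the uniform weights is $+\infty$. The partial derivatives $D(P^i\|Q)-1$ are then equal by Lagrange's condition. If $Q,Q'$ are two equidistant points with common values $r,r'$, then (\ref{eqn:pyth}) gives $r'=r+D(Q\|Q')$ and $r=r'+D(Q'\|Q)$. Hence $Q=Q'$.\epf

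We define $\bm\lambda^S$, $r(S)$, $e^S_i$, violation and subproblems as before. Now $e^S_i$ may be $+\infty$.

\subsection{Search for $Q^\ast$ by projection algorithm}
\begin{lemma}
\label{lem:transfer}
Lemmas \ref{lem:sign}--\ref{lem:rules} hold for channels.
\end{lemma}
\pf Identity (\ref{eqn:identity}) holds whenever $e^T_i<\infty$ for all $i\in S$. The earlier proofs apply it without this guarantee in two places.

In Lemma \ref{lem:sign}, suppose $e^S_i=\infty$. There is an output $j\notin Y_S$ with $P^i_j>0$. Then $0<Q^{S+i}_j=\lambda^{S+i}_iP^i_j$, so $\lambda^{S+i}_i>0$ as required.

In Lemma \ref{lem:exist}, suppose $e^{S_0}_z=\infty$. There is an output $j$ with $P^z_j>0$ and $Q^{S_0}_j=0$. Since $e^{S_0}_i\leq0$ for $i\in G-z$, all these rows have $P^i_j=0$. So $0<Q^{S_1}_j=\lambda^{S_1}_zP^z_j$, and $S_1$ solves $(A,G)$.

Finally, the inequality in the proof of Lemma \ref{lem:rules}(d) is trivial if some $D(P^i\|R)$ is infinite.\epf

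\begin{theorem}
\label{thm:channel}
Let a channel have $m\geq2$ rows in general position and any finite number of outputs. $\Solve(\emptyset,E)$ accesses the channel only by tests, and always returns a set $S$ such that $Q^\ast=Q^S$, $C=r(S)$, and $\bm\lambda^S$ is the capacity-achieving input distribution. The expected number of tests is $\exp(O(m^{2/3}\log^{1/3}m))$, with an absolute implied constant. The remaining work and the memory are as in Theorem \ref{thm:circle}.
\end{theorem}
\pf By Lemma \ref{lem:transfer} and the proof of Theorem \ref{thm:circle}. The mutual information of $\bm\lambda^S$ is $\sum_i\lambda^S_iD(P^i\|Q^S)=r(S)$.\epf

\subsection{Other strictly convex problems}
Let $g:\mathbb R^m\to\mathbb R$, $m\geq2$, be differentiable and strictly convex, with $g(x)\to\infty$ as $\|x\|\to\infty$. For $S\subset E$, let $x^S$ minimize $g$ among the vectors that vanish outside $S$. Here a test asks whether $x^S_i>0$.

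\begin{theorem}
\label{thm:convex}
For such $g$, the support of the minimizer of $g$ on $\{x\geq0\}$ is found by $\Solve(\emptyset,E)$ within the bounds of Theorem \ref{thm:circle}. In particular, this holds for the linear complementarity problem with a symmetric positive definite matrix.
\end{theorem}
\pf Put $Q^S=\bm\lambda^S=x^S$, $r(S)=-g(x^S)$, $e^S_i=-\partial_ig(x^S)$, and
\begin{align*}
D(x,y)=g(x)-g(y)-\nabla g(y)\cdot(x-y).
\end{align*}
We have $e^T_i=0$ for $i\in T$, and hence $\nabla g(x^T)\cdot x^T=0$. This gives (\ref{eqn:identity}) for all $S,T$, with the empty set treated like any other set. Since $D(x,y)>0$ for $x\neq y$, the proofs of Lemmas \ref{lem:sign}--\ref{lem:exist} and \ref{lem:rules}(a)--(c) apply. If $S$ solves $(\emptyset,E)$, then $x^S$ satisfies the Kuhn-Tucker condition on $\{x\geq0\}$. The complementarity problem is this condition for a quadratic $g$.\epf

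\section{Search for optimal solution for arbitrary placement}
\label{sec:arbitrary}
We return to circles and channels, and drop the assumption of general position. Let $\nu\geq2$ be the largest number of affinely independent points among $P^1,\cdots,P^m$. Thus $\nu\leq n+1$ in $\mathbb R^n$, and $\nu\leq n$ for a channel with $n$ outputs. A test now asks whether $D(P^i,Q^S)>r(S)$, for a set $S$ in general position. By Lemma \ref{lem:sign}, this agrees with the previous notion when $S+i$ is also in general position. We further allow the algorithm to check affine independence, which needs no projection.

For $G\subset E$, put $w(G)=\min_Q\max_{i\in G}D(P^i,Q)$, with $w(\emptyset)=-\infty$. Because the center is unique, $w(G+i)>w(G)$ holds exactly when $P^i$ lies outside the optimal ball of $G$, and nested sets with equal $w$ have the same ball. So $(E,w)$ is an LP-type problem in the sense of \cite{msw}. A {\it basis} of $G$ is a minimal subset with the same value of $w$. We use the following combination of the algorithms of \cite{cla,msw,gar}; see \cite{gw1}.

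\medskip
\noindent{\bf Theorem:} (LP-type problems) Suppose that an LP-type problem has $m$ constraints, that all its bases have at most $\nu$ elements, and that one basis is given. A basis of the whole set can be found with an expected number $O(\nu m)+e^{O(\sqrt{\nu\log\nu})}\log m$ of violation tests and $e^{O(\sqrt{\nu\log\nu})}\log m$ of basis computations. For a basis $B$, a violation test decides whether $w(B+i)>w(B)$, and a basis computation finds a basis of $B+i$.

\begin{theorem}
\label{thm:arbitrary}
For any $m$ Euclidean points or channel rows with affine rank $\nu\geq2$, a set $S$ with $Q^S=Q^\ast$ can be found by checks of affine independence and an expected number
\begin{align*}
O(\nu m)+\exp\big(O(\nu^{2/3}\log^{1/3}\nu)\big)\log m
\end{align*}
of tests.
\end{theorem}
\pf We start from the basis $\emptyset$. By the Kuhn-Tucker condition and Carath\'eodory's theorem, a non-empty basis $B$ is in general position, its center is $Q^B$, and $w(B)=r(B)$. So $|B|\leq\nu$, and a violation test is one test.

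Every maximal subset of $B+i$ in general position is either $B+i$ itself or $B+i$ with one element removed. There are at most $\nu+1$ of them, and one contains a basis of $B+i$. Apply Theorem \ref{thm:circle} or \ref{thm:channel} to each, and keep a result $S$ that no element of $B+i$ violates. Then $w(S)=w(B+i)$, and $S$ is minimal by Lemma \ref{lem:best}. Thus a basis computation costs $\exp(O(\varphi(\nu)))$ expected tests, and the quoted theorem completes the proof.\epf

\section{Comparison of the two geometries}
\label{sec:comparison}
The {\it sign table} of $m$ points in general position is the list of answers to all tests. The same algorithm works for circles and for channels, but we show here that the two problems have very different sets of tables.

\subsection{Number of sign tables}
\begin{theorem}
\label{thm:count}
Let $m\geq5$, and let the dimension or the number of outputs be arbitrary. Euclidean placements of $m$ points in general position have at most $2^{O(m^3)}$ sign tables. Channels with $m$ positive rows in general position have at least $2^J-2$ sign tables, where $J=\binom{m-1}{\lfloor(m-1)/2\rfloor}$.
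\end{theorem}
\pf (I) In the Euclidean space, (\ref{eqn:pyth}) with $R=P^j$ gives $\sum_{i\in S}\lambda^S_i\|P^i-P^j\|^2=2r(S)$ for $j\in S$. Together with $\sum_i\lambda^S_i=1$, this is a linear system whose matrix is the Cayley-Menger matrix, which is non-singular in general position. By Cramer's rule, $\lambda^S_i$ has the sign of a polynomial of degree at most $2m$ in the $\binom m2$ squared distances. Now $a$ polynomials of degree at most $\delta$ in $v\leq a$ variables have at most $(O(\delta a/v))^v$ sign vectors \cite{war,pr}. Taking $a=m2^{m-1}$ gives the first bound.

\medskip
\noindent(II) Put $N=m-1$ and $s=\lfloor N/2\rfloor\geq2$. Below, $S$ and $T$ range over the $J$ subsets of $\{1,\cdots,N\}$ with $s$ elements. Let $\mathcal G$ be any non-empty proper family of such subsets. We construct a channel in which $m$ violates $S$ exactly when $S\in\mathcal G$.

Let $u$ be the uniform distribution on $N$ outputs. Let $V^i$ be the mixture of $u$ and the point mass at $i$, with weights $1-\kappa$ and $\kappa$, and let $V^S$ be the average of $V^i,\,i\in S$. For $i\in S$, Taylor expansion gives
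\begin{align*}
D(V^i\|V^S)&=\frac{N\kappa^2}2\Big(1-\frac1s\Big)+O(\kappa^3),&
D(u\|V^S)&=\frac{N\kappa^2}2\Big(\frac1s-\frac1N\Big)+O(\kappa^3).
\end{align*}
Fix a small $\kappa>0$ for which $\Gamma=D(V^i\|V^S)-D(u\|V^S)$ is positive. By symmetry, $\Gamma$ does not depend on $S$ or $i$.

Take $J$ further outputs, indexed by the sets $T$, and let $0<\varepsilon<1$. Let $W^i(T)$ be proportional to $\varepsilon$ if $i\in T$ and to $1$ otherwise. Let $W^m(T)$ be proportional to $1$ if $T\in\mathcal G$ and to $\varepsilon$ otherwise. All the normalizing constants lie in $[1,J]$. The average $W^S$ of $W^i,\,i\in S$, therefore satisfies
\begin{align*}
\varepsilon/J\leq W^S(S)\leq\varepsilon,\qquad W^S(T)\geq1/(sJ)\ \text{ for }T\neq S.
\end{align*}
If $S\notin\mathcal G$, then $W^m\leq sJ\,W^S$, so $D(W^m\|W^S)\leq\log(sJ)$. If $S\in\mathcal G$, then $W^m(S)\geq1/J$, so $D(W^m\|W^S)\to\infty$ as $\varepsilon\to0$.

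Fix $\eta\in(0,1)$ with $\eta\log(sJ)<(1-\eta)\Gamma$, and define
\begin{align*}
P^i=\big((1-\eta)V^i,\ \eta W^i\big)\ \text{ for }i\leq N,\qquad P^m=\big((1-\eta)u,\ \eta W^m\big).
\end{align*}
These rows are in general position. Indeed, the $V^i$ are affinely independent, only their average equals $u$, and the average of $W^1,\cdots,W^N$ is uniform while $W^m$ is not.

By symmetry, $Q^S$ is the average of $P^i,\,i\in S$. Hence $(1-\eta)D(V^i\|V^S)\leq r(S)\leq\log s$, and
\begin{align*}
D(P^m\|Q^S)=(1-\eta)D(u\|V^S)+\eta D(W^m\|W^S).
\end{align*}
This is less than $r(S)$ for $S\notin\mathcal G$, and greater than $r(S)$ for $S\in\mathcal G$ when $\varepsilon$ is small.\epf

\subsection{Comparison of computational complexity}
If only tests are counted and all other computation is free, a small set of tables can be searched by the standard halving argument \cite{lit}. Keep the list of tables consistent with the answers so far, and form their entrywise majority. If some set solves $(\emptyset,E)$ in the majority table, test that set. Otherwise take a subproblem $(A,G)$ of least size that has no solution in the majority table, and any $z\in G\setminus A$. In that table, $(A,G-z)$ and $(A+z,G)$ have solutions, and neither solves $(A,G)$. By Lemma \ref{lem:rules}(a),(b), this cannot happen in the true table. So at most $2m$ tests either solve the problem or halve the list.

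For Euclidean placements this gives $O(m^4)$ tests, but it requires enumerating the tables, and it is not a subexponential time algorithm. For channels with unrestricted output alphabets, Theorem \ref{thm:count} shows that even the resulting bound on the number of tests is exponential in $m$. Table \ref{table} lists algorithms for points in general position whose other work is polynomial for each projection.

\begin{table}[ht]
\caption{Number of projections for $m$ points in general position, up to polynomial factors. The last three bounds are expectations.}
\label{table}
\begin{center}
\begin{tabular}{l|l|l}
\hline
method & information used & projections\\
\hline\hline
exhaustive search \cite{mur} & signs & $2^m$\\
sink finding \cite{sw} & signs & about $1.44^m$\\
Theorems \ref{thm:circle} and \ref{thm:channel} & signs & $\exp(O(m^{2/3}\log^{1/3}m))$\\
G\"artner \cite{gar} & values of coordinates & $\exp(O(\sqrt m))$\\
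\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}
For any number of rows in general position, the signs of barycentric coordinates are enough to identify the capacity-achieving input symbols with a subexponential expected number of projections. All the geometry that the algorithm needs comes from the identity (\ref{eqn:identity}). For this reason one proof covers circles, channels and the convex problems of Theorem \ref{thm:convex}, although for large $m$ almost no channel sign table is Euclidean. The bound (\ref{eqn:main}) is asymptotic, and its constants are too large to make the algorithm practical. It also remains far from the $m-2$ projections of the heuristic in \cite{nws}, which is not always correct.

\section{Future works}
\begin{itemize}
\item[(1)] Decide whether the exponent $2/3$ can be lowered to $1/2$ using only signs.
\item[(2)] Decide whether a number of tests polynomial in $m$ is enough for channels with arbitrarily many outputs.
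\item[(3)] Find the least $m$ for which a channel has a sign table that is not Euclidean.
\end{itemize}

\end{document}
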